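\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\nrm}[1]{\left\|#1\right\|}

\title{Golub-Kahan projection of the Tikhonov-Morozov system\\ is optimal in the energy norm up to a factor three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine what it costs a Krylov method not to know the regularization parameter. We consider standard form Tikhonov regularization with Morozov's discrepancy principle and solve both equations in the $k$th Golub-Kahan subspace, taking the parameter equal to zero as long as the discrepancy level is out of reach. We prove that in exact arithmetic the distance from this iterate to the regularized solution, measured in the energy norm of the Tikhonov functional, is at most three times that of the conjugate gradient iterate for the exact parameter. This holds for every $k$ and for every problem on which the discrepancy principle determines a positive parameter. No method that uses only the output of $k$ bidiagonalization steps has a smaller constant. Without reorthogonalization, and for sufficiently small rounding errors in the bidiagonalization, the comparison persists with the factor $6(k+1)^{3/4}$ and an additive term that is linear in the rounding errors.
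\end{abstract}

\section{Introduction}
We study the linear inverse problem $Ax=b$, where $A\in\R^{m\times n}$ and the data $b\in\R^m$ contain noise. Tikhonov regularization replaces it by
\begin{equation}\label{eq:tik}
 x(\alpha)=\argmin_{x\in\R^n}\ \nrm{Ax-b}^2+\alpha\nrm{x}^2 ,
\end{equation}
with a parameter $\alpha>0$ and the Euclidean norm $\nrm{\cdot}$. When an estimate $\varepsilon$ of the noise level is available, Morozov's discrepancy principle \cite{morozov} selects the parameter for which the residual has norm $\varepsilon$. Solution and parameter then satisfy the Tikhonov-Morozov system
\begin{equation}\label{eq:tm}
 (A^TA+\alpha I)x=A^Tb,\qquad \nrm{Ax-b}=\varepsilon .
\end{equation}
Our only assumption on the problem is
\begin{equation}\label{eq:adm}
 \min_x\nrm{Ax-b}<\varepsilon<\nrm{b},
\end{equation}
which says that \eqref{eq:tm} has exactly one solution $(x_*,\alpha_*)$ with $\alpha_*>0$.

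For large problems $x_*$ is approximated in the Krylov subspaces $\K_k=\K_k(A^TA,A^Tb)$. If $\alpha_*$ were known, we could apply conjugate gradients (CG) to the first equation of \eqref{eq:tm}. The error of the $k$th iterate would then be
\begin{equation}\label{eq:dk}
 d_k=\min_{x\in\K_k}\nrm{x-x_*}_*,\qquad\text{where}\quad \nrm{x}_*^2=\nrm{Ax}^2+\alpha_*\nrm{x}^2
\end{equation}
defines the energy norm. Since $\alpha_*$ is not known, hybrid methods \cite{oleary,kilmer,chung} choose a new parameter in each subspace. In particular, Schenkels and Vanroose \cite{sv} project both equations of \eqref{eq:tm} onto $\K_k$ and solve them together. In their experiments this took about half as many Krylov iterations as alternating between the solution and the parameter, provided that the projected system was solved accurately.

This raises the question of how the projected system compares with the ideal method, which is given $\alpha_*$ in advance. There are reasons to expect a large loss. The discrepancy curve $\alpha\mapsto\nrm{Ax(\alpha)-b}$ can be almost flat, so that a small projection error moves the parameter a long way. The projected parameter is also always too small, and during the first iterations it does not exist at all.

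In this paper we show that the loss is at most a factor three. Let $(x_k,\alpha_k)$ solve the projected system if it has a solution with $\alpha_k>0$. Otherwise let $\alpha_k=0$ and let $x_k$ be the unregularized least squares solution in $\K_k$. In section~\ref{sec:proj} we prove that, in exact arithmetic and for every $k\geq1$,
\begin{equation}\label{eq:main}
 \nrm{x_k-x_*}_*\leq\Bigl(1+8\sqrt{1-\alpha_k/\alpha_*}\Bigr)^{1/2}d_k\leq 3d_k .
\end{equation}
Every energy norm estimate for CG therefore carries over to the non-linear system \eqref{eq:tm}, including estimates that exploit clustered singular values or a special right hand side. In section~\ref{sec:opt} we show that no method based on $k$ bidiagonalization steps can replace $3$ by a smaller constant. In fact, a method with any finite constant has to return $x_k$ whenever $\alpha_k>0$. Section~\ref{sec:fp} gives a version of the comparison, with a larger constant, for a basis that is computed with small rounding errors and has lost its orthogonality. Earlier results are discussed in section~\ref{sec:ref} and open questions in section~\ref{sec:concl}.

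\section{Projected Tikhonov-Morozov system}\label{sec:proj}
The proof of \eqref{eq:main} has three parts. We first compute the distance between the projected and the true discrepancy curve at $\alpha_*$. We then bound one term of this distance by means of the smallest Ritz value. A scalar inequality finally turns these two facts into a bound on the effect of using $\alpha_k$ instead of $\alpha_*$.

\subsection{Bidiagonal decomposition}
Starting from $u_1=b/\nrm{b}$ and $\nu_1v_0=0$, the Golub-Kahan process \cite{golub,lsqr} computes unit vectors $u_j,v_j$ and coefficients $\mu_j,\nu_{j+1}\geq0$ from
\begin{equation}\label{eq:gk}
 \mu_jv_j=A^Tu_j-\nu_jv_{j-1},\qquad \nu_{j+1}u_{j+1}=Av_j-\mu_ju_j .
\end{equation}
We fix $k$ and write $U=(u_1,\ldots,u_{k+1})$ and $V=(v_1,\ldots,v_k)$. Let $B\in\R^{(k+1)\times k}$ be lower bidiagonal with diagonal $\mu_1,\ldots,\mu_k$ and subdiagonal $\nu_2,\ldots,\nu_{k+1}$. The matrices $U$ and $V$ have orthonormal columns, those of $V$ span $\K_k$, and $AV=UB$. Denote the canonical basis vectors by $e_j$ and put
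\[
 H=A^TA,\quad T=B^TB,\quad \gamma_j=\mu_{j+1}\nu_{j+1},\quad c=\nrm{b}e_1,\quad \tau=\mu_1\nrm{b}.
\]
Then $T$ is tridiagonal with off-diagonal entries $\gamma_1,\ldots,\gamma_{k-1}$, and
\begin{equation}\label{eq:lanczos}
 HV=VT+\gamma_kv_{k+1}e_k^T,\qquad A^Tb=\tau v_1,\qquad B^Tc=\tau e_1 .
\end{equation}
For $\alpha\geq0$ we define
\begin{equation}\label{eq:defs}
 y(\alpha)=\tau(T+\alpha I)^{-1}e_1,\qquad x_k(\alpha)=Vy(\alpha),\qquad \varphi_k(\alpha)=\nrm{By(\alpha)-c}^2 .
\end{equation}
The vector $x_k(\alpha)$ minimizes the functional in \eqref{eq:tik} over $\K_k$, and $\varphi_k(\alpha)$ is its squared residual norm. In particular, $x_k(0)$ is the CGLS iterate and $x_k(\alpha_*)$ is the CG iterate that attains the minimum in \eqref{eq:dk}. The function $\varphi_k$ increases strictly to $\nrm{b}^2$, so we can set
\begin{equation}\label{eq:alphak}
 \alpha_k=\min\{\alpha\geq0:\varphi_k(\alpha)\geq\varepsilon^2\},\qquad x_k=x_k(\alpha_k).
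\end{equation}
This is the usual hybrid method with the discrepancy principle, see algorithm~\ref{alg}. When $\alpha_k>0$, the pair $(y(\alpha_k),\alpha_k)$ is the solution that the inner Newton iterations of \cite{sv} aim for. Computing it requires no products with $A$, and one evaluation of $\varphi_k$ takes $O(k)$ operations.

\begin{algorithm}
\caption{Projected Tikhonov-Morozov iteration}\label{alg}
\begin{algorithmic}[1]
 \For{$k=1,2,\ldots$}
  \State Extend $U$, $V$ and $B$ by one step of \eqref{eq:gk}.
  \If{$\varphi_k(0)\geq\varepsilon^2$}
   \State $\alpha_k=0$.
  \Else
   \State Solve $\varphi_k(\alpha_k)=\varepsilon^2$ for $\alpha_k>0$.
  \EndIf
  \State $x_k=Vy(\alpha_k)$.
 \EndFor
\end{algorithmic}
\end{algorithm}

If one of $\mu_2,\ldots,\mu_{k+1},\nu_2,\ldots,\nu_{k+1}$ vanishes, then $\K_k$ contains every $x(\alpha)$ and $(x_k,\alpha_k)=(x_*,\alpha_*)$. In the lemmas below we therefore assume that these coefficients are positive. We also assume that
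\[
 \alpha_*=1 .
\]
This is achieved by replacing $A$, $x$ and $\alpha$ with $A/\sqrt{\alpha_*}$, $\sqrt{\alpha_*}\,x$ and $\alpha/\alpha_*$, which changes neither the residuals nor the energy norms.

The matrix $T$ has simple eigenvalues $0<\theta_1<\cdots<\theta_k$, the Ritz values, with orthonormal eigenvectors $s_1,\ldots,s_k$. With $\xi_i=s_i^TB^Tc$ we have
\begin{equation}\label{eq:spectral}
 y(\alpha)=\sum_{i=1}^k\frac{\xi_i}{\theta_i+\alpha}\,s_i,\qquad
 \varphi_k(\alpha)=\varphi_k(0)+\sum_{i=1}^k\frac{\xi_i^2}{\theta_i}\,\frac{\alpha^2}{(\theta_i+\alpha)^2}.
\end{equation}
The two quantities that govern the proof are
\[
 N=\sum_{i=1}^k\frac1{1+\theta_i}\leq k\qquad\text{and}\qquad P=\prod_{i=2}^k\frac{\theta_i-\theta_1}{\theta_i+1}\in(0,1].
\]
They arise from the last entry of $y(\alpha)$. By Cramer's rule,
\[
 e_k^Ty(\alpha)=\frac{(-1)^{k-1}\tau\gamma_1\cdots\gamma_{k-1}}{\prod_{i=1}^k(\theta_i+\alpha)} .
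\]
Its residue at $\alpha=-\theta_1$ is non-zero, and by \eqref{eq:spectral} it equals $\xi_1e_k^Ts_1$. Taking the logarithmic derivative at $\alpha=1$, and comparing the value at $\alpha=1$ with this residue, we find
\begin{equation}\label{eq:last}
 e_k^Ty'(1)=-N\,e_k^Ty(1),\qquad e_k^Ty(1)=\lambda\,e_k^Ts_1\quad\text{with}\quad\lambda=\frac{P\xi_1}{1+\theta_1}\neq0 .
\end{equation}

\subsection{Between the two discrepancy curves}
We write
\[
 h=x_*-x_k(1)\qquad\text{and}\qquad E=\nrm{h}_*^2=d_k^2
\]
for the error of CG with the exact parameter.

\begin{lemma}\label{lem:gap}
The following identities hold:
\[
 \varphi_k(1)-\varepsilon^2=2(1+N)E-\nrm{Ah}^2,\qquad \nrm{x_*}^2-\nrm{x_k(1)}^2=2NE+\nrm{h}^2 .
\]
Moreover, $E>0$ and $\alpha_k<1$.
\end{lemma}
\begin{proof}
For $\alpha>0$ let $J(\alpha)$ be the minimal value in \eqref{eq:tik}, and let
\begin{equation}\label{eq:Jk}
 J_k(\alpha)=\varphi_k(\alpha)+\alpha\nrm{y(\alpha)}^2=\nrm{b}^2-\tau e_1^Ty(\alpha).
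\end{equation}
Their derivatives are $\nrm{x(\alpha)}^2$ and $\nrm{y(\alpha)}^2$. Hence
\begin{equation}\label{eq:legendre}
 \varphi_k(1)-\varepsilon^2=(J_k-J)(1)-(J_k-J)'(1).
\end{equation}
By \eqref{eq:lanczos}, the residual of the normal equations is
\begin{equation}\label{eq:g}
 g(\alpha)=A^Tb-(H+\alpha I)x_k(\alpha)=-\gamma_k\bigl(e_k^Ty(\alpha)\bigr)v_{k+1}.
\end{equation}
Since the Tikhonov functional is quadratic,
\[
 (J_k-J)(\alpha)=g(\alpha)^T(H+\alpha I)^{-1}g(\alpha).
\]
We have $g(1)=(H+I)h$, and \eqref{eq:last} gives $g(1)\neq0$ and $g'(1)=-Ng(1)$. It follows that
\[
 (J_k-J)(1)=E>0,\qquad (J_k-J)'(1)=-2NE-\nrm{h}^2 .
\]
The last equation is the second identity. The first follows from \eqref{eq:legendre} and $\nrm{h}^2=E-\nrm{Ah}^2$. It implies $\varphi_k(1)-\varepsilon^2\geq E>0$, and thus $\alpha_k<1$.
\end{proof}

This lemma alone does not give a uniform bound. The factor $N$ can be large, and a small Ritz value makes $x_k(\alpha)$ very sensitive to $\alpha$ near zero. Both effects are compensated by the term $\nrm{Ah}^2$, for which we now derive a lower bound.

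\begin{lemma}\label{lem:ritz}
We have $E\leq P\,|\xi_1|\sqrt{\theta_1}\,\nrm{Ah}$.
\end{lemma}
\begin{proof}
Let $z=Vs_1$. Then $\nrm{Az}^2=\theta_1$, and \eqref{eq:lanczos} gives $(H-\theta_1I)z=\gamma_k(e_k^Ts_1)v_{k+1}$. Comparing with \eqref{eq:last} and \eqref{eq:g}, we see that
\[
 g(1)=-\lambda(H-\theta_1I)z .
\]
Because $z$ is orthogonal to $g(1)=(H+I)h$, we also have $h^Tz=-(Ah)^TAz$. Therefore
\[
 E=h^Tg(1)=-\lambda\bigl((Ah)^TAz-\theta_1h^Tz\bigr)=-\lambda(1+\theta_1)(Ah)^TAz=-P\xi_1(Ah)^TAz .
\]
The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\subsection{Error bound}
We now change the parameter from $1$ to some $a\geq0$. The resulting changes in the discrepancy and in the solution are measured by
\[
 S(a)=\varphi_k(1)-\varphi_k(a),\qquad D(a)=\bigl(y(a)-y(1)\bigr)^T(T+I)\bigl(y(a)-y(1)\bigr).
\]
From \eqref{eq:spectral} we obtain $S(a)=\sum_iS_i$ and $D(a)=\sum_iD_i$, where
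\begin{equation}\label{eq:SD}
 S_i=\frac{\xi_i^2(1-a)\bigl((1+a)\theta_i+2a\bigr)}{(1+\theta_i)^2(\theta_i+a)^2},\qquad
 D_i=\frac{\xi_i^2(1-a)^2}{(1+\theta_i)(\theta_i+a)^2}=\frac{(1-a)(1+\theta_i)}{(1+a)\theta_i+2a}\,S_i .
\end{equation}
All $S_i$ have the same sign and $(1+a)\theta_i+2a\geq\theta_i+a$, so that
\begin{equation}\label{eq:Slow}
 |S(a)|\geq\frac{|1-a|}{\theta_k+a}\nrm{y(1)}^2 .
\end{equation}
The next lemma depends only on \eqref{eq:SD}. Here we need it with $t=0$ and $w=1$. The general case is used in section~\ref{sec:fp}.

\begin{lemma}\label{lem:scalar}
Let $0\leq a<1$, $t\geq0$ and $w\geq1$. If a number $E>0$ satisfies
\begin{equation}\label{eq:hyp}
 S(a)+\frac{E^2}{w^2P^2\theta_1\xi_1^2}\leq2(1+t+N)E,
\end{equation}
then $D(a)\leq8w\exp(t)\sqrt{1-a}\;E$.
\end{lemma}
\begin{proof}
We abbreviate $\theta=\theta_1$ and set
\[
 p=\frac{\theta(1-a)}{\theta+a}\in(0,1-a],\qquad Y=\sum_{i=2}^k\frac{1+\theta}{1+\theta_i}.
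\]
Then
\begin{equation}\label{eq:NP}
 (1+\theta)N=1+Y,\qquad P=\prod_{i=2}^k\Bigl(1-\frac{1+\theta}{1+\theta_i}\Bigr)\leq\exp(-Y).
\end{equation}
Since $2-p=((1+a)\theta+2a)/(\theta+a)$, the formulas \eqref{eq:SD} give
\[
 \frac{D_1}{S_1}=\frac{(1+\theta)p}{\theta(2-p)},\qquad S_1=\frac{\xi_1^2\,p(2-p)}{\theta(1+\theta)^2}.
\]
For $a<1$ the ratio $D_i/S_i$ is a decreasing function of $\theta_i$. Consequently
\[
 D(a)\leq ZE\qquad\text{with}\qquad Z=\frac{(1+\theta)p}{\theta(2-p)}\,\frac{S(a)}{E}>0,
\]
and it suffices to prove that $Z\leq8w\exp(t)\sqrt p$.

From $S_1\leq S(a)$ we get $\theta\xi_1^2\leq(1+\theta)\theta^3ZE/p^2$. We multiply \eqref{eq:hyp} by $(1+\theta)/E$ and use this bound together with \eqref{eq:NP}. The result is
\begin{equation}\label{eq:scalar}
 \frac{(2-p)\theta Z}{p}+\frac{p^2\exp(2Y)}{w^2\theta^3Z}\leq2(1+t)\theta+4+2t+2Y .
\end{equation}
Suppose that $Z>8w\exp(t)\sqrt p$, and put
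\[
 X_1=\frac{\theta Z}{4p},\qquad X_2=\frac{p^2\exp(2Y)}{w^2\theta^3Z}.
\]
Then $Z>8(1+t)p$, which means that $2(1+t)\theta<X_1$. The first term of \eqref{eq:scalar} is at least $4X_1$, so
\[
 3X_1+X_2\leq4+2t+2Y .
\]
On the other hand, $X\geq1+\ln X$ for all $X>0$, and hence
\[
 3X_1+X_2\geq4+\ln\bigl(X_1^3X_2\bigr)=4+2Y+\ln\frac{Z^2}{64w^2p}>4+2Y+2t .
\]
This contradiction proves the lemma.
\end{proof}

We can now drop the normalization $\alpha_*=1$ and state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:adm}. In exact arithmetic, the iterates \eqref{eq:alphak} satisfy, for every $k\geq1$, the bounds $0\leq\alpha_k\leq\alpha_*$ and
\[
 \nrm{x_k-x_*}_*^2\leq\Bigl(1+8\sqrt{1-\alpha_k/\alpha_*}\Bigr)\min_{x\in\K_k}\nrm{x-x_*}_*^2 .
\]
In particular, $\nrm{x_k-x_*}_*\leq3d_k$.
\end{theorem}
\begin{proof}
As explained above, we may assume that $\alpha_*=1$ and that the bidiagonalization has not broken down. By lemma~\ref{lem:gap}, $\alpha_k<1$. Since $\varphi_k(\alpha_k)\geq\varepsilon^2$, also when $\alpha_k=0$, lemmas~\ref{lem:gap} and~\ref{lem:ritz} give
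\[
 S(\alpha_k)\leq\varphi_k(1)-\varepsilon^2\leq2(1+N)E-\frac{E^2}{P^2\theta_1\xi_1^2}.
\]
Lemma~\ref{lem:scalar} with $t=0$ and $w=1$ now shows that
\[
 \nrm{x_k-x_k(1)}_*^2=D(\alpha_k)\leq8\sqrt{1-\alpha_k}\,E .
\]
Finally, $h$ is orthogonal to $\K_k$ in the energy inner product, so $\nrm{x_k-x_*}_*^2=E+D(\alpha_k)$.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $A$, continued by zeros, and let $\kappa=1+\sigma_1^2/\alpha_*$. Under the assumptions of theorem~\ref{thm:main},
\[
 \frac{\nrm{x_k-x_*}_*}{\nrm{x_*}_*}\leq\min\left\{6\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^k,\ 3\prod_{i=1}^k\frac{\sigma_i^2}{\sigma_i^2+\alpha_*}\right\},
 \qquad
 1-\frac{\alpha_k}{\alpha_*}\leq\frac{2(k+1)\kappa\,d_k^2}{\alpha_*\nrm{x_k(\alpha_*)}^2}.
\]
\end{corollary}
\begin{proof}
For every polynomial $q$ of degree at most $k$ with $q(0)=1$ we have $d_k\leq\max_i|q(\sigma_i^2+\alpha_*)|\,\nrm{x_*}_*$. For the first estimate we take the scaled Chebyshev polynomial on $[\alpha_*,\kappa\alpha_*]$, or the polynomial with zeros $\sigma_i^2+\alpha_*$, $i\leq k$. For the second we normalize $\alpha_*=1$ and combine \eqref{eq:Slow} with $\theta_k+\alpha_k\leq\kappa$ and $S(\alpha_k)\leq2(k+1)E$.
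\end{proof}

The discrepancy principle turns out to be the worst case in a whole family of parameter choice rules. We call a function $\Gamma(\alpha,\rho,\ell)$ a \emph{monotone rule} if it is non-decreasing in $\alpha$ and $\rho$, is non-increasing in $\ell$, and satisfies $\Gamma(\alpha,\rho,\ell)<\Gamma(\alpha',\rho',\ell')$ whenever $\alpha<\alpha'$, $\rho<\rho'$ and $\ell>\ell'$ all hold.

\begin{corollary}\label{cor:rules}
Let $A^Tb\neq0$, let $\Gamma$ be a monotone rule, and suppose that $\alpha_*>0$ and $x_*=x(\alpha_*)$ satisfy $\Gamma(\alpha_*,\nrm{Ax_*-b},\nrm{x_*})=0$. Define
\[
 \hat\alpha_k=\inf\bigl\{\alpha\geq0:\Gamma\bigl(\alpha,\nrm{Ax_k(\alpha)-b},\nrm{x_k(\alpha)}\bigr)\geq0\bigr\}.
\]
Then, in exact arithmetic, $\nrm{x_k(\hat\alpha_k)-x_*}_*\leq3d_k$ for every $k\geq1$.
\end{corollary}
\begin{proof}
The value $\varepsilon=\nrm{Ax_*-b}$ satisfies \eqref{eq:adm}. Let $(x_k,\alpha_k)$ be the corresponding iterate \eqref{eq:alphak}. By lemma~\ref{lem:gap}, or trivially after a breakdown, $x_k(\alpha_*)$ has residual norm at least $\varepsilon$ and norm at most $\nrm{x_*}$. Hence $\hat\alpha_k\leq\alpha_*$.

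If $\alpha_k>0$, then $x_k$ and $x_*$ have the same residual norm. Since $x_*$ minimizes the Tikhonov functional, this implies $\nrm{x_k}\geq\nrm{x_*}$. For $0\leq\alpha<\alpha_k$ we thus have $\alpha<\alpha_*$, $\nrm{Ax_k(\alpha)-b}<\varepsilon$ and $\nrm{x_k(\alpha)}>\nrm{x_*}$, so $\Gamma$ is negative there. In all cases, $\alpha_k\leq\hat\alpha_k\leq\alpha_*$.

By \eqref{eq:SD}, the error $\nrm{x_k(\alpha)-x_*}_*$ decreases on $[0,\alpha_*]$. The claim now follows from theorem~\ref{thm:main}.
\end{proof}

\subsection{Remarks}
Corollary~\ref{cor:rules} covers least squares problems with a constraint $\nrm{x}\leq\ell_0$ whose multiplier is positive, through $\Gamma=\ell_0-\ell$. It covers a cubic penalty on $\nrm{x}$, through $\Gamma=\alpha-\beta\ell$ with $\beta>0$. It also covers the generalized discrepancy principle for an inexact matrix, through $\Gamma=\rho-\varepsilon-\beta\ell$.

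The case $\alpha_k=0$ of theorem~\ref{thm:main} is a statement about CGLS without any regularization term. As long as its residual has not dropped below $\varepsilon$, CGLS approximates the Tikhonov-Morozov solution in the energy norm within a factor three of the best vector in $\K_k$.

The proof of theorem~\ref{thm:main} does not use that $m$ and $n$ are finite, so it applies to bounded operators between Hilbert spaces. A penalty $\nrm{Lx}^2$ with invertible $L$ is covered by applying the theorem to $AL^{-1}$. The squared energy norm then becomes $\nrm{Ax}^2+\alpha_*\nrm{Lx}^2$.

Finally, the theorem is not a general property of projection methods. Take
\[
 A=\begin{pmatrix}\delta&1\\0&0\end{pmatrix},\qquad b=e_1,\qquad\varepsilon=\tfrac12,
\]
for which $\alpha_*=1+\delta^2$ and $\nrm{x_*}_*^2=\tfrac12$. In the first Arnoldi subspace $\spn\{b\}$ the discrepancy principle selects $e_1/(2\delta)$. Its error is unbounded as $\delta\to0$, whereas the error of the zero vector stays constant.

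\section{Optimality of the constant}\label{sec:opt}
We first show that the factor three cannot be improved for algorithm~\ref{alg}, whatever the iteration number. We then show that changing the algorithm does not help.

\begin{lemma}\label{lem:example}
For every $k\geq1$ and $C<3$ there is a problem satisfying \eqref{eq:adm}, with $A\in\R^{(k+1)\times(k+1)}$, for which $\alpha_k>0$, $d_k>0$ and $\nrm{x_k-x_*}_*>Cd_k$.
\end{lemma}
\begin{proof}
In all examples we choose $\varepsilon=\nrm{Ax(1)-b}$, so that $\alpha_*=1$.

For $k=1$ we take $\delta>0$, $0<\nu<1/\sqrt2$ and
\begin{equation}\label{eq:ex}
 A=\begin{pmatrix}\delta&0\\ \nu&1/\delta\end{pmatrix},\qquad b=\frac1\delta e_1 .
\end{equation}
Then $A^Tb=e_1$, $\K_1=\spn\{e_1\}$ and
\[
 x_*=\Bigl(1+\delta^2+\frac{\nu^2\delta^2}{1+\delta^2}\Bigr)^{-1}\Bigl(1,\ -\frac{\nu\delta}{1+\delta^2}\Bigr)^T .
\]
As $\delta\to0$ we have $x_*\to e_1$, $Ax_*\to0$ and $\varepsilon^2-\nrm{b}^2\to-2$. For a vector $\beta e_1\in\K_1$,
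\[
 \nrm{\beta Ae_1-b}^2-\nrm{b}^2=(\delta^2+\nu^2)\beta^2-2\beta,\qquad \nrm{\beta e_1-x_*}_*^2\to(\beta-1)^2+\nu^2\beta^2 .
\]
The minimum of the first expression tends to $-1/\nu^2<-2$, so $\alpha_1>0$ for small $\delta$. The iterate $x_1$ tends to $\beta_\nu e_1$, where $\beta_\nu=2/(1+\sqrt{1-2\nu^2})$ is the smaller root of $\nu^2\beta^2-2\beta+2=0$. Furthermore, $d_1^2\to\nu^2/(1+\nu^2)$. Letting first $\delta\to0$ and then $\nu^2\to\tfrac12$, we get $\beta_\nu\to2$ and
\[
 \frac{\nrm{x_1-x_*}_*^2}{d_1^2}\longrightarrow\frac{1+2}{1/3}=9 .
\]

For $k>1$ we fix $\delta$ and $\nu$ for which \eqref{eq:ex} has the required properties. Let $A_M$ be the matrix with columns
\[
 M(e_1+e_2),\ \ldots,\ M(e_{k-1}+e_k),\quad \sqrt k\,\delta e_k+\nu e_{k+1},\quad \delta^{-1}e_{k+1},
\]
and let $b=\sqrt k\,\delta^{-1}e_1$. Since $A_M$ is lower bidiagonal with positive coefficients, $\K_k=\spn\{e_1,\ldots,e_k\}$. We use as new unknowns $M$ times the first $k-1$ unknowns, together with the last two. The matrix then becomes the fixed invertible matrix $A_1$, and the first $k-1$ unknowns have weight $M^{-2}$ in the penalty. The full and the projected Tikhonov minimizers, their residuals and their energy distances are therefore continuous in $(M^{-2},\alpha)\in[0,\infty)^2$.

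At $M^{-2}=0$ the first $k-1$ unknowns are not penalized. Eliminating them projects the problem onto the orthogonal complement of the first $k-1$ columns. This complement has the orthonormal basis $k^{-1/2}\sum_{i\leq k}(-1)^{k-i}e_i$, $e_{k+1}$, and in this basis the remaining problem is \eqref{eq:ex} up to the sign of $b$. The residuals of all minimizers lie in the complement, so their energy distances are also those of \eqref{eq:ex}. The limiting projected discrepancy curve is strictly increasing. Hence, as $M\to\infty$, the quantities $\alpha_k$, $d_k$ and $\nrm{x_k-x_*}_*$ converge to their counterparts for \eqref{eq:ex} with $k=1$.
\end{proof}

By a \emph{$k$-step method} we mean any map that assigns a vector $\hat x\in\R^n$ to $\varepsilon$, $b$ and the output $U,V,B$ of $k$ completed steps of \eqref{eq:gk}. We do not restrict its cost, and $\hat x$ need not have the form $x_k(\alpha)$.

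\begin{theorem}\label{thm:opt}
Let $k\geq1$ and $C<\infty$. Suppose that a $k$-step method satisfies $\nrm{\hat x-x_*}_*\leq Cd_k$ for all problems with \eqref{eq:adm} on which $k$ steps can be completed. Then $\hat x=x_k$ whenever $\alpha_k>0$, and $C\geq3$.
\end{theorem}
\begin{proof}
Take a problem with $\alpha_k>0$ and replace $A$ by $\widetilde A=UBV^T$. The first $k$ steps of \eqref{eq:gk} do not change, so neither does $\hat x$. The Tikhonov solutions for $\widetilde A$ are the vectors $x_k(\alpha)$, with squared residual norms $\varphi_k(\alpha)$. The new problem therefore satisfies \eqref{eq:adm} and has the solution $(x_k,\alpha_k)$. The distance from this solution to $\K_k$ is zero, which forces $\hat x=x_k$. Lemma~\ref{lem:example} then gives $C\geq3$.
\end{proof}

\section{Bidiagonalization without reorthogonalization}\label{sec:fp}
In \cite{sv} both sets of basis vectors are reorthogonalized. Without this, their orthogonality can be lost completely, and $\varphi_k(\alpha)$ is then no longer the squared residual norm of $Vy(\alpha)$. We show that it can still be used to choose the parameter.

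\subsection{Perturbed recurrences}
We assume that $u_1=b/\nrm{b}$, that $u_j,v_j$ are unit vectors, that the computed coefficients are positive, and that
\begin{equation}\label{eq:model}
\begin{aligned}
 Av_j&=\mu_ju_j+\nu_{j+1}u_{j+1}+f_j, & \nrm{f_j}&\leq\eta\Lambda, & j&\leq k,\\
 A^Tu_j&=\nu_jv_{j-1}+\mu_jv_j+\tilde f_j, & \|\tilde f_j\|&\leq\eta\Lambda, & j&\leq k+1 .
\end{aligned}
\end{equation}
Here $\nu_1v_0=0$, and $\Lambda$ is the maximum of $\nrm{A}$ and the coefficients $\mu_j,\nu_j$. This describes \eqref{eq:gk} in floating point arithmetic, after the computed vectors are rescaled to unit length, with $\eta$ a dimension dependent multiple of the unit roundoff. No orthogonality is assumed.

We define $y(\alpha)$, $x_k(\alpha)$, $\varphi_k$, $\alpha_k$ and $x_k$ by \eqref{eq:defs} and \eqref{eq:alphak} from the computed $B$ and $V$. Rounding errors in the evaluation of these formulas are not included. The pair $(x_*,\alpha_*)$ is still the exact solution of \eqref{eq:tm}. We also set
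\[
 \omega=\max\{\nrm{U},\nrm{V}\}\in[1,\sqrt{k+1}],\qquad\bar\kappa=1+\Lambda^2/\alpha_* .
\]
Equations \eqref{eq:spectral}, \eqref{eq:last}, \eqref{eq:Jk}, \eqref{eq:legendre}, \eqref{eq:SD}, \eqref{eq:Slow} and lemma~\ref{lem:scalar} do not involve $U$ or $V$, and they remain valid. The following lemma adapts a relation of Paige \cite{paige} to \eqref{eq:model}.

\begin{lemma}\label{lem:paige}
Write $V^TV=I+R+R^T$ with $R$ strictly upper triangular. Then
\[
 HV=VT+\gamma_kv_{k+1}e_k^T+F,\qquad TR-RT=\gamma_kV^Tv_{k+1}e_k^T+\Delta,
\]
where $\nrm{F}\leq3\sqrt k\,\eta\Lambda^2$ and $\nrm{\Delta}\leq6k\eta\Lambda^2$.
\end{lemma}
\begin{proof}
The $j$th column of $F$ is $\mu_j\tilde f_j+\nu_{j+1}\tilde f_{j+1}+A^Tf_j$, which has norm at most $3\eta\Lambda^2$. The matrix $\Delta$ is upper triangular, and the symmetry of $V^THV$ gives $\Delta-\Delta^T=V^TF-F^TV$. Its off-diagonal entries are therefore at most $6\eta\Lambda^2$ in absolute value. Its diagonal entries are
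\[
 \Delta_{jj}=\gamma_{j-1}v_{j-1}^Tv_j-\gamma_jv_j^Tv_{j+1},
\]
where the first term is absent for $j=1$. Evaluating $u_j^TAv_j$ and $u_{j+1}^TAv_j$ with both lines of \eqref{eq:model} shows that
\[
 |\nu_{j+1}u_j^Tu_{j+1}-\nu_jv_{j-1}^Tv_j|\leq2\eta\Lambda,\qquad
 |\mu_ju_j^Tu_{j+1}-\mu_{j+1}v_j^Tv_{j+1}|\leq2\eta\Lambda .
\]
We multiply these by $\mu_j$ and $\nu_{j+1}$ respectively and obtain $|\Delta_{jj}|\leq4\eta\Lambda^2$. Both norm bounds now follow from the Frobenius norm.
\end{proof}

\subsection{Error bound}
We again normalize $\alpha_*=1$ and write $h=x_*-x_k(1)$ and $E=\nrm{h}_*^2$. If $k\eta\bar\kappa\leq1/100$, then $\nrm{AV-UB}\leq\sqrt k\,\eta\Lambda\leq1/100$, and therefore
\begin{equation}\label{eq:lift}
 \nrm{Vq}_*\leq1.01\,\omega\,\bigl(q^T(T+I)q\bigr)^{1/2}\qquad\text{for all }q\in\R^k .
\end{equation}

\begin{lemma}\label{lem:pert}
There is an absolute constant $C_1>0$ such that, if $\alpha_*=1$ and $k\eta\bar\kappa\leq1/100$, then with $\zeta=C_1k^2\eta\bar\kappa\nrm{b}^2$,
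\[
 \bigl|\varphi_k(1)-\varepsilon^2-2(1+N)E+\nrm{Ah}^2\bigr|\leq\zeta,\qquad
 E-\zeta\leq\omega P\,|\xi_1|\sqrt{\theta_1}\,\nrm{Ah}.
\]
\end{lemma}
\begin{proof}
All constants hidden in $O(\cdot)$ are absolute. We have $A^Tb=\tau v_1+f_0$ with $f_0=\nrm{b}\tilde f_1$. By lemma~\ref{lem:paige}, equation \eqref{eq:g} becomes
\begin{equation}\label{eq:gpert}
 g(\alpha)=-\gamma_k\bigl(e_k^Ty(\alpha)\bigr)v_{k+1}+r(\alpha),\qquad r(\alpha)=f_0-Fy(\alpha).
\end{equation}
Let $y=y(\alpha)$ and $x=Vy$. Since $(T+\alpha I)y=\tau e_1$ and $Re_1=0$, we have $y^T(TR-RT)y=\tau e_1^TRy$. Using lemma~\ref{lem:paige} once more, we find
\begin{align*}
 x^TA^Tb&=\tau e_1^Ty+\tau e_1^TRy+x^Tf_0,\\
 x^Tg&=-\tau e_1^TRy+y^T\Delta y+x^Tr .
\end{align*}
The value of the Tikhonov functional at $x$ is $\nrm{b}^2-x^TA^Tb-x^Tg$. The terms with $R$, which describe the loss of orthogonality, cancel in this expression. The same value also equals $J(\alpha)+g^T(H+\alpha I)^{-1}g$. With \eqref{eq:Jk} we conclude that, for all $\alpha>0$,
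\begin{equation}\label{eq:Jpert}
 (J_k-J)(\alpha)=g^T(H+\alpha I)^{-1}g+\psi(\alpha),\qquad\psi=y^T\Delta y+(Vy)^T(f_0+r).
\end{equation}

From now on all functions are evaluated at $\alpha=1$. We have $y^T(T+I)y\leq\nrm{b}^2$, $\nrm{y'}\leq\nrm{y}$ and $\nrm{x_*}_*\leq\nrm{b}$. Together with \eqref{eq:lift} and lemma~\ref{lem:paige}, this gives
\[
 \nrm{h}_*=O(\sqrt k\nrm{b}),\qquad \nrm{r}+\nrm{r'}=O(\sqrt k\,\eta\bar\kappa\nrm{b}),\qquad|\psi|+|\psi'|=O(k\eta\bar\kappa\nrm{b}^2).
\]
By \eqref{eq:last} and \eqref{eq:gpert}, $g'=-Ng+Nr+r'$. Inserting \eqref{eq:Jpert} into \eqref{eq:legendre} therefore yields
\[
 \varphi_k(1)-\varepsilon^2=2(1+N)E-\nrm{Ah}^2-2h^T(Nr+r')+\psi-\psi' .
\]
Since $N\leq k$, the first claim follows.

For the second claim let $z=Vs_1$. From \eqref{eq:last}, \eqref{eq:gpert} and lemma~\ref{lem:paige} we get
\[
 g=-\lambda(H-\theta_1I)z+r+\lambda Fs_1,\qquad g^Tz=\lambda s_1^T\Delta s_1+r^Tz ,
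\]
where the second identity uses $s_1^T(TR-RT)s_1=0$. Since $h^Tz=g^Tz-(Ah)^TAz$, it follows that
\begin{equation}\label{eq:Epert}
 E=h^Tg=-P\xi_1(Ah)^TAz+\lambda^2\theta_1s_1^T\Delta s_1+\lambda\theta_1r^Tz+h^T(r+\lambda Fs_1).
\end{equation}
Now $|\xi_1|=|(Bs_1)^Tc|\leq\sqrt{\theta_1}\nrm{b}$, and hence
\[
 |\lambda|\leq\nrm{b},\qquad\lambda^2\theta_1\leq\nrm{b}^2,\qquad|\lambda|\theta_1\leq\sqrt{\theta_1}\nrm{b}.
\]
Moreover, $\sqrt{\theta_1}\leq\nrm{B}\leq2\Lambda$ and $\sqrt{\theta_1}\nrm{y}\leq\nrm{b}$, so that $\sqrt{\theta_1}\nrm{r}=O(\sqrt k\,\eta\bar\kappa\nrm{b})$. With $\nrm{z}\leq\sqrt k$, each of the last three terms in \eqref{eq:Epert} is $O(k\eta\bar\kappa\nrm{b}^2)$.

In the first term we use $\nrm{Az}\leq\omega\sqrt{\theta_1}+\sqrt k\,\eta\Lambda$. The second summand contributes at most $|\xi_1|\nrm{Ah}\sqrt k\,\eta\Lambda=O(k\eta\bar\kappa\nrm{b}^2)$. This proves the second claim.
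\end{proof}

\begin{theorem}\label{thm:fp}
There are absolute constants $c_0,C_0>0$ with the following property. Assume \eqref{eq:adm}, \eqref{eq:model} and
\[
 \chi:=k^5\bar\kappa^2\,\frac{\nrm{b}^2}{\alpha_*\nrm{x_*}^2}\,\eta\leq c_0 .
\]
Then
\[
 \nrm{x_k-x_*}_*\leq6\,\omega^{3/2}\nrm{x_k(\alpha_*)-x_*}_*+C_0\,\chi\sqrt{\alpha_*}\nrm{x_*},
\]
where $x_k$ and $x_k(\alpha_*)$ are formed from the same computed $B$ and $V$, and $\omega^{3/2}\leq(k+1)^{3/4}$.
\end{theorem}
\begin{proof}
We normalize $\alpha_*=1$ and write $a=\alpha_k$, $S=S(a)$ and $D=D(a)$. Since $\nrm{x_*}\leq\nrm{b}$, lemma~\ref{lem:pert} applies if $c_0\leq1/100$, and
\begin{equation}\label{eq:zeta}
 \zeta=\frac{C_1\chi\nrm{x_*}^2}{k^3\bar\kappa}.
\end{equation}
We also require that $2048\,C_1c_0\leq1$. By \eqref{eq:alphak}, $S=\varphi_k(1)-\varepsilon^2$ if $a>0$, and $0\leq S\leq\varphi_k(1)-\varepsilon^2$ if $a=0$.

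\emph{Case 1: $E>2\zeta$.} Lemma~\ref{lem:pert} gives $\varphi_k(1)-\varepsilon^2\geq E-\zeta>0$, so $a<1$. It also gives
\[
 S+\frac{E^2}{4\omega^2P^2\theta_1\xi_1^2}\leq S+\nrm{Ah}^2\leq2\Bigl(1+\frac14+N\Bigr)E .
\]
By lemma~\ref{lem:scalar} with $t=1/4$ and $w=2\omega$, we have $D\leq16\exp(1/4)\,\omega E\leq21\omega E$.

\emph{Case 2: $E\leq2\zeta$.} By \eqref{eq:zeta}, $\nrm{h}\leq\nrm{x_*}/2$, and thus $\nrm{y(1)}^2\geq\nrm{x_*}^2/(4k)$. Lemma~\ref{lem:pert} gives $|S|\leq4kE+\zeta\leq9k\zeta$, so that
\[
 \frac{\bar\kappa|S|}{\nrm{y(1)}^2}\leq36\,C_1\chi\leq\frac1{16}.
\]
We have $\theta_k+a\leq4\bar\kappa+|1-a|$. Inserting this in \eqref{eq:Slow} and solving for $|1-a|$ gives
\[
 |1-a|\leq\frac{8\bar\kappa|S|}{\nrm{y(1)}^2}\leq\frac12 .
\]
For $a\geq1/2$ it follows from \eqref{eq:SD} that $D\leq|1-a|\,|S|$. Using $E^2\leq2\zeta E$ and \eqref{eq:zeta}, we obtain
\[
 D\leq\frac{32k\bar\kappa S^2}{\nrm{x_*}^2}\leq\frac{64k\bar\kappa\,(16k^2E^2+\zeta^2)}{\nrm{x_*}^2}
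 \leq2048\,C_1\chi E+\frac{64\,C_1^2\chi^2\nrm{x_*}^2}{k}.
\]

In both cases $\sqrt D\leq\sqrt{21\omega E}+8C_1\chi\nrm{x_*}/\sqrt k$. By \eqref{eq:lift},
\[
 \nrm{x_k-x_*}_*\leq\sqrt E+1.01\,\omega\sqrt D .
\]
Since $1+1.01\sqrt{21}<6$ and $1\leq\omega\leq\sqrt{2k}$, the theorem holds with $C_0=12\,C_1$.
\end{proof}

The reference vector $x_k(\alpha_*)$ in this theorem is a finite precision Lanczos approximation to the solution of one positive definite linear system. Its convergence is a classical subject, see \cite{dgk}. The theorem bounds the additional error that comes from choosing the parameter with the same non-orthogonal basis.

\section{Reference methods}\label{sec:ref}

\subsection{Hybrid and projected Newton methods}
Algorithm~\ref{alg} itself is not new. Regularization of the projected problem goes back to O'Leary and Simmons \cite{oleary}, and parameter choice rules for it are treated in \cite{kilmer,chung}. For a fixed parameter it is well known that projecting and regularizing can be done in either order. Theorem~\ref{thm:main} shows to what extent this remains true when the choice of the parameter is included.

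The sign of $\varphi_k(\alpha_*)-\varepsilon^2$ in lemma~\ref{lem:gap}, and with it the inequality $\alpha_k\leq\alpha_*$, is known from the interpretation of $\varphi_k$ as a Gauss-Radau rule \cite{matt,calvetti}. The idea of treating the smallest Ritz value separately and controlling the others by a sum of reciprocals appears in Nemirovskii's analysis of CG as a regularization method, see \cite{nemirovskii,hanke}. The cancellation behind \eqref{eq:Jpert} is a form of the known fact that energy norm identities for CG need only local orthogonality \cite{strakos}.

Several methods update the parameter only once per Krylov iteration. These include the secant method of Gazzola and Novati \cite{secant}, its bidiagonal variant in \cite{sv}, and the interlaced Newton method of Gazzola and Sabat\'e Landman \cite{gsl}, for which monotone convergence of the parameter is proved. The projected Newton methods of \cite{csv,cv,li} are of the same type and use a line search. To our knowledge, no comparison with $d_k$ that has a problem independent constant was known for these methods or for algorithm~\ref{alg}. By theorem~\ref{thm:opt}, a $k$-step method cannot satisfy such a comparison unless it solves the projected system. This gives a precise sense in which the simultaneous approach of \cite{sv} is preferable. It does not exclude that another method catches up after additional steps.

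\subsection{Trust-region methods}
The closest quantitative results concern the Lanczos method for problems with a constraint or a cubic penalty on $\nrm{x}$. Least squares versions of this method are described in \cite{cgt}. Zhang, Shen and Li \cite{zhang} and Jia and Wang \cite{jia} derive a priori bounds whose constants depend on the problem. Carmon and Duchi \cite{carmon} bound the relative error in the objective by an absolute constant times the worst case Chebyshev rate.

These results allow indefinite matrices, which we do not treat. For least squares problems, corollary~\ref{cor:rules} instead compares the error with the best approximation for the given $A$ and $b$, which can be far smaller than a worst case bound. The discrepancy constraint also poses an additional difficulty. A bound on $\nrm{x}$ can always be met by scaling a vector in $\K_k$, whereas $\K_k$ need not contain any vector with $\nrm{Ax-b}\leq\varepsilon$.

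\section{Conclusions \& remarks}\label{sec:concl}
In exact arithmetic and in the energy norm, solving the projected Tikhonov-Morozov system is as accurate as CG with the exact parameter, up to a factor three. The factor tends to one as the parameter converges. The value three is the best possible for every $k$, both for this method and for all other methods that use the same $k$ bidiagonalization steps. These statements concern the distance to the regularized solution $x_*$. The distance from $x_*$ to the solution for noise free data is a separate matter.

Two questions remain open. We do not know whether the factor $\omega^{3/2}$ in theorem~\ref{thm:fp} can be replaced by an absolute constant, and we have not optimized the powers of $k$ and $\bar\kappa$ in that theorem. Furthermore, lemma~\ref{lem:gap} relies on the fact that the residuals of the normal equations are parallel for all parameters. This generally fails for generalized Krylov subspaces and for non-quadratic penalties such as those of \cite{cv}, so a comparable result for them would need a different argument.

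\begin{thebibliography}{99}
\bibitem{calvetti} D.~Calvetti and L.~Reichel, \emph{Tikhonov regularization of large linear problems}, BIT, 43 (2003).
\bibitem{carmon} Y.~Carmon and J.~C. Duchi, \emph{Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems}, in Advances in Neural Information Processing Systems 31, 2018.
\bibitem{cgt} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint, \emph{Trust-region and other regularisations of linear least-squares problems}, BIT, 49 (2009).
\bibitem{chung} J.~Chung and S.~Gazzola, \emph{Computational methods for large-scale inverse problems: a survey on hybrid projection methods}, SIAM Rev., 66 (2024).
\bibitem{csv} J.~Cornelis, N.~Schenkels, and W.~Vanroose, \emph{Projected Newton method for noise constrained Tikhonov regularization}, arXiv:1910.08432, 2019.
\bibitem{cv} J.~Cornelis and W.~Vanroose, \emph{Projected Newton method for noise constrained $\ell_p$ regularization}, arXiv:2005.02687, 2020.
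\bibitem{dgk} V.~Druskin, A.~Greenbaum, and L.~Knizhnerman, \emph{Using nonorthogonal Lanczos vectors in the computation of matrix functions}, SIAM J. Sci. Comput., 19 (1998).
\bibitem{secant} S.~Gazzola and P.~Novati, \emph{Automatic parameter setting for Arnoldi-Tikhonov methods}, J. Comput. Appl. Math., 256 (2014).
\bibitem{gsl} S.~Gazzola and M.~Sabat\'e Landman, \emph{Adaptive regularization parameter choice rules for large-scale problems}, arXiv:1907.05666, 2019.
\bibitem{golub} G.~H. Golub and W.~Kahan, \emph{Calculating the singular values and pseudo-inverse of a matrix}, J. SIAM Ser. B Numer. Anal., 2 (1965).
\bibitem{matt} G.~H. Golub and U.~von Matt, \emph{Quadratically constrained least squares and quadratic problems}, Numer. Math., 59 (1991).
\bibitem{hanke} M.~Hanke, \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}, Longman, Harlow, 1995.
\bibitem{jia} Z.~Jia and F.~Wang, \emph{The convergence of the generalized Lanczos trust-region method for the trust-region subproblem}, SIAM J. Optim., 31 (2021).
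\bibitem{kilmer} M.~E. Kilmer and D.~P. O'Leary, \emph{Choosing regularization parameters in iterative methods for ill-posed problems}, SIAM J. Matrix Anal. Appl., 22 (2001).
\bibitem{li} H.~Li, \emph{Projected Newton method for large-scale Bayesian linear inverse problems}, arXiv:2403.01920, 2024.
\bibitem{morozov} V.~A. Morozov, \emph{Methods for Solving Incorrectly Posed Problems}, Springer, New York, 1984.
\bibitem{nemirovskii} A.~S. Nemirovskii, \emph{The regularizing properties of the adjoint gradient method in ill-posed problems}, USSR Comput. Math. Math. Phys., 26 (1986).
\bibitem{oleary} D.~P. O'Leary and J.~A. Simmons, \emph{A bidiagonalization-regularization procedure for large scale discretizations of ill-posed problems}, SIAM J. Sci. Statist. Comput., 2 (1981).
\bibitem{paige} C.~C. Paige, \emph{Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem}, Linear Algebra Appl., 34 (1980).
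\bibitem{lsqr} C.~C. Paige and M.~A. Saunders, \emph{LSQR: an algorithm for sparse linear equations and sparse least squares}, ACM Trans. Math. Software, 8 (1982).
\bibitem{sv} N.~Schenkels and W.~Vanroose, \emph{Projected Newton method for a system of Tikhonov-Morozov equations}, arXiv:1809.01627, 2018.
\bibitem{strakos} Z.~Strako\v{s} and P.~Tich\'y, \emph{On error estimation in the conjugate gradient method and why it works in finite precision computations}, Electron. Trans. Numer. Anal., 13 (2002).
\bibitem{zhang} L.-H. Zhang, C.~Shen, and R.-C. Li, \emph{On the generalized Lanczos trust-region method}, SIAM J. Optim., 27 (2017).
\end{thebibliography}

\end{document}
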